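\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rd}{\mathrm d}
\newcommand{\cq}{c_{\bar q}}
\newcommand{\ki}{\kappa_\infty}
\newcommand{\kb}{\kappa_\beta}

\title{Large-portfolio analysis of softmax CVaR minimization:\\ the ridge penalty is a fixed cost per asset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin algorithms for Conditional-Value-at-Risk (CVaR) portfolio selection are run on a surrogate problem, in which the $N$ weights are written as a softmax and a ridge penalty $\gamma|\theta|^2$ is added. Recent convergence bounds for this surrogate depend mildly on $N$, but they do not say which portfolio it selects when $N$ is large.

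In this article, we show that the ridge penalty turns into a cardinality penalty. Up to an error that vanishes uniformly over all losses with bounded second moments, the surrogate holds the equally weighted portfolio for free and pays a fixed cost $\gamma\log^2N$ for each asset bought on top of it. The Gibbs measure at inverse temperature $\beta$ has a similar description with the cost $\gamma(\log N+1/(4\beta\gamma))^2$, which freezes at $\beta^{-1}\log N$ once $4\beta\gamma\log N\le1$. The worst-case excess CVaR of a sampled portfolio is of the order of the cube root of this cost. We also determine the complexity of the surrogate. For $\gamma=N^{-\alpha}$ with $0<\alpha<3/2$, the smallest excess risk attainable in polynomial time has order $(\gamma\log^2N)^{1/3}$, unless $\mathrm{NP}=\mathrm{RP}$. Under the gap exponential time hypothesis, the time needed for excess risk $\epsilon$ is $N^{\Theta(1/\epsilon^2)}$. Both statements hold for Gaussian losses, for which the original problem is a tractable convex program. The limit theorems extend to a class of non-convex objectives on the simplex.
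\end{abstract}

\section{Introduction}

An investor who is concerned with rare but severe losses will often rank portfolios by their Conditional-Value-at-Risk (CVaR), the mean loss over the worst fraction of scenarios. The pool of candidate assets can be very large, so methods for minimizing CVaR are judged in good part by how they scale with its size. One line of work replaces the problem by an unconstrained surrogate and samples from the associated Gibbs measure. We study what this surrogate becomes as the number of assets grows.

More precisely, let $X=(X^1,\dots,X^N)$ be the vector of losses, let $\Delta$ be the probability simplex in $\R^N$, and fix $\bar q\in(0,1)$. By \cite{RU}, the CVaR of a portfolio $a\in\Delta$ is the convex function
\begin{equation}\label{cvar}
\rho(a)=\min_{\eta\in\R}\varphi(\eta,a),\qquad
\varphi(\eta,a):=\eta+\frac1{1-\bar q}\E\big[(\langle a,X\rangle-\eta)_+\big],
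\end{equation}
and the minimum is attained at any $\bar q$-quantile of $\langle a,X\rangle$. The surrogate considered in \cite{SZ,DSZ} is
\begin{equation}\label{V}
\min_{\theta=(\eta,w)\in\R^{N+1}}V(\theta),\qquad
V(\theta):=\varphi(\eta,g(w))+\gamma|\theta|^2,\qquad
g_i(w):=\frac{e^{w_i}}{\sum_je^{w_j}},
\end{equation}
with $\gamma>0$. It is solved by stochastic gradient Langevin dynamics (SGLD), whose target is the Gibbs measure $\pi_\beta(\rd\theta)\propto e^{-\beta V(\theta)}\rd\theta$.

The penalty in \eqref{V} confines the dynamics, but it also changes the portfolio that is selected. The central question of this paper is which portfolio problem is actually being solved when $N$ is large, and how hard that problem is.

One might expect smooth shrinkage towards equal weights, since the penalty is quadratic and diverges whenever a weight tends to zero. The following observation points elsewhere. Starting from $w=0$, an asset acquires a weight of order one only when its logit reaches about $\log N$. This costs $\gamma\log^2N$, whereas doubling the position afterwards costs only $\mathcal O(\gamma\log N)$. The penalty therefore charges for opening a position and hardly at all for its size. We prove that this mechanism governs both the minimizers of $V$ and the measure $\pi_\beta$.

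\subsection{Literature Review}

SGLD was applied to \eqref{V} by Sabanis and Zhang \cite{SZ}, within the approach to non-convex optimization developed in \cite{RRT}. A tamed Hamiltonian variant is studied in \cite{WZ}. Our starting point is the work of Ding, Sabanis and Zhang \cite{DSZ}, who prove Wasserstein convergence to $\pi_\beta$ and bound the expected excess risk of $V$ without density assumptions. For fixed $\beta$, $\gamma$ and moments of $\max_i|X^i|$, their bound is essentially linear in $N$. Its constants are at least exponential in $\beta/\gamma$, and a small excess risk calls for $\beta$ of order $N\log N$. These guarantees are relative to $\min V$. They do not describe the resulting portfolio, and they are not accompanied by complexity lower bounds.

A ridge penalty is known to induce sparsity after certain changes of variables. Under Hadamard product parametrizations it equals an $\ell_p$ penalty with $p\le1$, in every dimension \cite{Hoff,KMBR}. The effect found here has a different origin and appears only as $N\to\infty$. On the simplex, sparsity has been obtained from purpose-built penalties \cite{LRS} and from Dirichlet priors with small parameters \cite{YD}. The prior implicit in $\pi_\beta$ is the logistic-normal law \cite{AS}, whose weights are those of Derrida's random energy model \cite{Der}. The freezing of that model is classical. Here we tilt it by a general objective at a large deviation scale, and obtain exponential weights on subsets of the kind used for sparse aggregation in \cite{RT}.

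Portfolio selection with an explicit cardinality constraint is NP-hard, even in one-factor models \cite{Bie,Gon}, and so is approximate regression with separable concave penalties \cite{CGW}. These results do not cover \eqref{V}, whose penalty is neither separable nor concave as a function of the portfolio. Our upper bounds use Maurey's sampling argument \cite{Pis} and the enumeration of supports that it permits, as in \cite{Bar}. Our lower bounds use the grouping of clauses into blocks, a standard device in parameterized inapproximability \cite{CGK,Man}. The additional ingredient is a Gaussian market whose hardness gap matches Maurey's rate.

Our contributions are as follows.
\begin{enumerate}
\item We identify \eqref{V}, for large $N$, with CVaR minimization under a fixed cost $\gamma\log^2N$ per asset, see Theorem~\ref{thm1}.
\item We prove the corresponding result for $\pi_\beta$, with an explicit cost that undergoes a freezing transition, see Theorem~\ref{thm2}. This gives matching bounds for the excess CVaR of the sampled portfolio and shows that $\beta$ of order $\log N$ suffices, see Corollary~\ref{cor1}.
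\item We give upper and lower bounds of the same order for the excess risk attainable in polynomial time, and for the exponent of $N$ needed to do better, see Theorems~\ref{thm3} and~\ref{thm4}. The lower bounds rest on standard complexity hypotheses and apply to all algorithms.
\end{enumerate}

Section~\ref{S2} introduces the limiting problem and Section~\ref{S3} states the results. Section~\ref{S4} solves the Gaussian model of \cite{DSZ} in the limit, and Section~\ref{S5} treats general objectives. All proofs are in the appendices.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $\ell:=\log N$. The Euclidean, $\ell_1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $|S|$ is the cardinality of a set $S$. The basis vectors are $e_1,\dots,e_N$. For $I\subset[N]$ we put $u_I=|I|^{-1}\sum_{i\in I}e_i$, and $u=u_{[N]}$ is the equally weighted portfolio. The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $\bar q$ and on the constants $B$, $A$, $K$ of the assumptions in force. \emph{Throughout, $N$ exceeds a threshold with the same dependence.}

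\section{Core-satellite portfolios of $N$ assets}\label{S2}

For $S\subset[N]$, let
\[
\Delta_S:=\operatorname{conv}\big(\{u\}\cup\{e_i:i\in S\}\big).
\]
A portfolio in $\Delta_S$ consists of an equally weighted core and of satellite positions in the assets of $S$. For a continuous function $F:\Delta\to\R$, we write $F_S:=\min_{\Delta_S}F$ and $F^*:=\min_\Delta F$. We introduce the fixed costs
\begin{equation}\label{kappa}
\ki:=\gamma\ell^2,\qquad
\kb:=\begin{cases}\gamma\big(\ell+\frac1{4\beta\gamma}\big)^2,&4\beta\gamma\ell\ge1,\\[2pt] \ell/\beta,&4\beta\gamma\ell\le1,\end{cases}
\end{equation}
and the discrete problems
\begin{equation}\label{J}
J_\infty(F):=\min_{S\subset[N]}\big\{F_S+\ki|S|\big\},\qquad
J_\beta(F):=-\frac1\beta\log\sum_{S\subset[N]}e^{-\beta(F_S+\kb|S|)}.
\end{equation}
The second one describes a spike-and-slab model in which each asset is admitted independently with prior odds $e^{-\beta\kb}$.

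Since $\eta$ is also penalized in \eqref{V}, we set $\rho_\gamma(a):=\min_\eta\{\varphi(\eta,a)+\gamma\eta^2\}$. For Gaussian losses, possibly degenerate,
\begin{equation}\label{gauss}
\rho(a)=\E\langle a,X\rangle+\cq\sqrt{\operatorname{Var}\langle a,X\rangle},
\end{equation}
where $\cq>0$ is the CVaR of a standard normal variable.

Finally, SGLD with stepsize $\lambda$ produces iterates $\theta^{(n)}=(\eta^{(n)},w^{(n)})$ whose logits satisfy
\begin{equation}\label{sgld}
w^{(n+1)}=(1-2\lambda\gamma)w^{(n)}-\frac{\lambda}{1-\bar q}R(\theta^{(n)},X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1}.
\end{equation}
Here $R_j(\theta,x)=g_j(w)(x^j-\langle g(w),x\rangle)\mathbf 1_{\{\langle g(w),x\rangle\ge\eta\}}$. The copy $X_{n+1}$ of $X$ and the standard Gaussian vector $\xi_{n+1}$ are independent of each other and of the past.

\section{Assumptions and main results}\label{S3}

We first describe the minimizers and the Gibbs measure, and then turn to complexity. The proofs are completed in Appendix~\ref{AE}.

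\begin{assumption}\label{A1}
There is $B>0$ such that $\E|X^i|^2\le B^2$ for every $i\in[N]$.
\end{assumption}

\begin{remark}\label{rem1}
Put $\|z\|:=B^{-1}(\E\langle z,X\rangle^2)^{1/2}$ and $K:=B/(1-\bar q)$. Then $\|e_i\|\le1$, and $\varphi(\eta,\cdot)$, $\rho$ and $\rho_\gamma$ are $K$-Lipschitz for $\|\cdot\|$. By Chebyshev's inequality, the $\bar q$-quantiles of $\langle a,X\rangle$ are bounded by $C$. Hence $0\le\rho_\gamma-\rho\le C\gamma$.
\end{remark}

\begin{theorem}\label{thm1}
Let Assumption~\ref{A1} hold. Then, for every $\gamma>0$,
\[
\big|\min V-J_\infty(\rho_\gamma)\big|\le C\frac{\log\ell}{\ell}.
\]
Moreover, let $\gamma\ge\ell^{-5}$ and $V(\eta,w)\le\min V+\epsilon$ with $\epsilon\in[0,1]$. Then the set $S=\{i:w_i>\ell-7\log\ell\}$ attains $J_\infty(\rho_\gamma)$ to within $\epsilon+C\ell^{-1}\log\ell$, and $|g(w)-b|_1\le C/\ell$ for some $b\in\Delta_S$.
\end{theorem}

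\begin{remark}
The critical scale is thus $\gamma\asymp1/\log^2N$. If $\ki\to0$, the penalty is asymptotically harmless by Lemma~\ref{maurey}. If $\ki>2K+2$, then $S$ is empty, and every minimizing portfolio is within $C/\ell$ of equal weights, whatever the law of the losses.
\end{remark}

For the Gibbs measure we work at or below the critical scale. The following range covers both cases in \eqref{kappa} when $A>4$.

\begin{assumption}\label{A2}
There is $A\ge1$ such that $\gamma\ell^2\le A$ and $\beta\gamma\ell\ge1/A$.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then, for every $f:\Delta\to\R$ that is $K$-Lipschitz for $\|\cdot\|$,
\[
\left|\frac1\beta\log\int e^{-\beta f(g(w))}\,\pi_\beta(\rd\theta)-\big(J_\beta(\rho)-J_\beta(\rho+f)\big)\right|\le C\ell^{-1/6}.
\]
\end{theorem}

Theorem~\ref{thm2} says that the sampled portfolio obeys the same Laplace principle as the spike-and-slab model. It determines how much CVaR is lost by sampling from $\pi_\beta$.

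\begin{corollary}\label{cor1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then
\[
\int\rho(g(w))\,\pi_\beta(\rd\theta)-\rho^*\le2(K+1)\kb^{1/3}+C\ell^{-1/6}.
\]
For every $(N,\beta,\gamma)$ satisfying Assumption~\ref{A2}, there are independent Gaussian losses with $B=2$ for which the left-hand side is at least $\min\{1,(\cq^2\kb/2)^{1/3}\}-C\ell^{-1/6}$.
\end{corollary}

\begin{remark}
One has $\kb\asymp\gamma\ell^2+\ell/\beta$. Under Assumption~\ref{A2}, the worst-case excess CVaR therefore vanishes if and only if $\gamma\log^2N\to0$ and $\beta/\log N\to\infty$. For $\epsilon\le1$, the choice $\gamma=\epsilon^3/\ell^2$, $\beta=\ell/\epsilon^3$ gives an excess CVaR of at most $C(\epsilon+\ell^{-1/6})$. The much larger $\beta$ prescribed in \cite{DSZ} controls $V$, which includes the penalty on all $N$ logits. Corollary~\ref{cor1} concerns $\pi_\beta$ itself and makes no claim about mixing times.
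\end{remark}

If instead $\beta$ and $\gamma$ are held fixed as $N$ grows, SGLD does no better than equal weights, however long it is run.

\begin{proposition}\label{prop1}
Let Assumption~\ref{A1} hold, and let $w^{(0)}=0$, $\beta\gamma\ge1$ and $0<\lambda\le1/(2\gamma)$. Then
\[
\sup_{n\ge0}\E\big|\rho(g(w^{(n)}))-\rho(u)\big|\le\frac{C(1+1/\gamma)}{\log N}.
\]
\end{proposition}

We now turn to complexity. Fix $B$ and a rational $\bar q$. An \emph{instance} consists of a rational $\gamma$ and a Gaussian law with rational mean and covariance that satisfies Assumption~\ref{A1}. Algorithms may be randomized, and the \emph{expected excess risk} of an output $\hat\theta$ is $\E V(\hat\theta)-\min V$.

\begin{theorem}\label{thm3}
On every instance, one can attain
\begin{enumerate}
\item expected excess risk at most $C(\ki^{1/3}+1/N)$ in polynomial time;
\item excess risk at most $C\ell^{-1}\log\ell$ in time $N^{C\ki^{-2/3}}$ times a polynomial in the input size.
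\end{enumerate}
\end{theorem}

The lower bounds start from the problem Gap-3SAT$(d,\delta)$. Its input is a formula with $n$ clauses of at most three literals, each variable occurring in at most $d$ clauses. One must distinguish satisfiable formulas from those in which every assignment violates at least $\delta n$ clauses. This is NP-hard for some $d\in\mathbb N$ and $\delta\in(0,1)$ \cite{ALMSS,PY}. The randomized \emph{gap exponential time hypothesis} (Gap-ETH) \cite{Din,MR} asserts that, for some $d$, $\delta$ and $c_0>0$, no bounded-error algorithm solves it in time $\mathcal O(2^{c_0n})$. The bound on occurrences entails no loss of generality in this hypothesis, see \cite{Man}.

\begin{theorem}\label{thm4}
Let $B=2$. There is $c>0$, depending only on $\bar q$ and on the constants $d,\delta,c_0$ above, with the following properties.
\begin{enumerate}
\item Let $\alpha\in(0,3/2)$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has expected excess risk at most $c\ki^{1/3}$ on all instances with $N^{-\alpha}\le\gamma\le2N^{-\alpha}$.
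\item Let $\varkappa\in(0,c]$. Under Gap-ETH, no algorithm with running time $\mathcal O(N^{c\varkappa^{-2/3}})$ has expected excess risk at most $c\ki^{1/3}$ on all instances with $\varkappa/2\le\ki\le\varkappa$.
\item Let $p<2/3$. Under Gap-ETH, no algorithm has expected excess risk at most $\gamma^{1/3}$ on all instances within time $\exp(\gamma^{-p})$ times a polynomial in the input size.
\end{enumerate}
It suffices to consider instances whose entries have $\mathcal O(\log N)$ bits.
\end{theorem}

\begin{remark}
Fix a small $\epsilon>0$ and let $N$ be large. Using Theorem~\ref{thm3}(i) when $\ki\le c\epsilon^3$ and Theorem~\ref{thm3}(ii) otherwise, one reaches expected excess risk $\epsilon$ in time $N^{\mathcal O(1/\epsilon^2)}$ for every $\gamma$. Theorem~\ref{thm4}(ii) with $\varkappa=2(\epsilon/c)^3$ shows that $N^{\Omega(1/\epsilon^2)}$ is necessary under Gap-ETH. By Theorem~\ref{thm4}(iii), no refinement of the analysis in \cite{DSZ}, and no other algorithm, can give a cost polynomial in $N$, $1/\gamma$ and $1/\epsilon$. The original problem $\min_\Delta\rho$ is solvable in polynomial time, so this hardness is created by the regularization.
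\end{remark}

\section{An explicit example under Gaussian loss distributions}\label{S4}

We consider the model of \cite[Section~4.2]{DSZ}. The losses $X^i\sim\mathcal N(\mu_i,s_i^2)$ are independent, the pairs $(\mu_i,s_i)$ are drawn once, independently and uniformly from $[0,1]\times[1,2]$, and $\bar q=0.95$. Then $\cq\approx2.0627$, and almost surely $\rho(u)\to1/2$ and $\rho^*\to0$. Define
\[
\chi_c:=\max_{k\in\mathbb N}\frac{1/2-\cq/\sqrt k}{k}\approx0.00435 .
\]
The maximum is attained at $k=38$.

\begin{proposition}\label{prop2}
Let $N\to\infty$ under Assumption~\ref{A2} with $A$ fixed, and suppose that $\gamma\big(\ell-\frac1{4\beta\gamma}\big)_+^2\to\chi$. Then, almost surely, $\int\rho(g(w))\,\pi_\beta(\rd\theta)$
\begin{enumerate}
\item tends to $1/2$ if $\chi>\chi_c$;
\item has upper limit at most $\cq/\sqrt{38}\approx0.335$ if $\chi<\chi_c$;
\item tends to $0$ if $\chi=0$.
\end{enumerate}
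The same conclusions hold for the CVaR at a minimizer of $V$ when $\gamma\ell^2\to\chi\in[0,\infty)$.
\end{proposition}

The limiting regularization path is therefore discontinuous: the solution of the discrete problem jumps from no satellite to $38$ satellites. Noise can also improve the portfolio. For $\gamma=\ell^{-2}$ and $\beta=\ell/4$, the exact minimizer has limiting CVaR $1/2$, while a sample from $\pi_\beta$ is asymptotically optimal. Our error terms decay only as powers of $\log N$, so these limits are not quantitative predictions for the sizes $N\le160$ simulated in \cite{DSZ}.

\section{General case}\label{S5}

Theorems~\ref{thm1} and~\ref{thm2} do not use the convexity of CVaR. They follow from statements about
\[
U(w):=F(g(w))+\gamma|w|^2,\qquad w\in\R^N,
\]
under the following condition.

\begin{assumption}\label{A3}
There are $K>0$ and a seminorm $\|z\|=(z^\top\Gamma z)^{1/2}$, with $\Gamma$ positive semidefinite and $\Gamma_{ii}\le1$ for all $i$, such that $|F(a)-F(b)|\le K\|a-b\|$ for all $a,b\in\Delta$.
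\end{assumption}

\begin{remark}
This covers every Lipschitz function of $\sum_ia_iv_i$, where the $v_i$ lie in the unit ball of a Hilbert space. Convex aggregation of predictors is one example. A Lipschitz loss applied to the output of an attention head with free logits is another.
\end{remark}

\begin{theorem}\label{thm5}
Let Assumption~\ref{A3} hold. Then Theorem~\ref{thm1} holds with $U$ in place of $V$ and $F$ in place of $\rho_\gamma$.
\end{theorem}

\begin{theorem}\label{thm6}
Let Assumptions~\ref{A2} and~\ref{A3} hold. Then
\[
\left|-\frac1\beta\log\frac{\int e^{-\beta U(w)}\rd w}{\int e^{-\beta\gamma|w|^2}\rd w}-J_\beta(F)\right|\le C\ell^{-1/6}.
\]
\end{theorem}

\appendix

\section{Auxiliary lemmas}\label{AA}

Assumption~\ref{A3} is in force in this appendix. Since $\|z\|\le|z|_1$, we have $F\le F^*+2K$ on $\Delta$. The first lemma is Maurey's argument \cite{Pis}.

\begin{lemma}\label{maurey}
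For every $S\subset[N]$ and $k\in\mathbb N$, there is $S'\subset S$ with $|S'|\le k$ and $F_{S'}\le F_S+K/\sqrt k$. Consequently, for every $\kappa>0$,
\begin{equation}\label{cube}
\min_S\{F_S+\kappa|S|\}\le F^*+2(K+1)\kappa^{1/3}.
\end{equation}
\end{lemma}
\begin{proof}
A minimizer $b\in\Delta_S$ is the mean of a random element of $\{u\}\cup\{e_i:i\in S\}$, which has seminorm at most one. The average $\hat b$ of $k$ independent copies satisfies $\E\|\hat b-b\|^2\le1/k$. Hence $\E F(\hat b)\le F_S+K/\sqrt k$, which gives the first claim. For \eqref{cube}, apply it to $S=[N]$ with $k=\lceil\kappa^{-2/3}\rceil\le2\kappa^{-2/3}$ if $\kappa\le1$, and use the empty set otherwise.
\end{proof}

\begin{lemma}\label{round}
For $b\in\Delta_S$ and $\varepsilon\in(0,1)$, there is an explicit $w$ with
\[
U(w)\le F(b)+2K\varepsilon+\gamma|S|\log^2\big(N|b|_\infty/\varepsilon\big).
\]
\end{lemma}
\begin{proof}
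Write $b':=(1-\varepsilon)b+\varepsilon u$ as a convex combination $p_0u+\sum_{i\in S}p_ie_i$ with $p_0\ge\varepsilon$, and put $w_i=\log(Nb'_i/p_0)$. Then $g(w)=b'$ and $w_i=0$ for $i\notin S$. For $i\in S$, we have $0\le w_i\le\log(N|b|_\infty/\varepsilon)$, because $|b'|_\infty\le|b|_\infty$.
\end{proof}

To separate the core from the satellites, we cap the logits at a level $t$. Define
\[
Y^t(w):=\sum_{i=1}^Ne^{(w_i-t)\wedge0},\qquad
g^t_i(w):=\frac{e^{(w_i-t)\wedge0}}{Y^t(w)},\qquad
S^t(w):=\{i:w_i>t\}.
\]
Note that $|g^t(w)|_\infty\le1/Y^t(w)$.

\begin{lemma}\label{cap}
Let $v,w\in\R^N$ and $t\in\R$.
\begin{enumerate}
\item There are $b\in\Delta_{S^t(w)}$ and $p_0\in[0,1]$ such that $g(w)-b=p_0(g^t(w)-u)$.
\item $|g^t(w)-g^t(v)|_1\le2|w-v|/\sqrt{Y^t(v)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $e^{w_i}=e^{w_i\wedge t}+(e^{w_i}-e^t)_+$, the vector $g(w)$ is a convex combination $p_0g^t(w)+\sum_{i\in S^t(w)}p_ie_i$. Replace $g^t(w)$ by $u$ to obtain $b$.

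(ii) The map $\psi(w)=(e^{((w_i-t)\wedge0)/2})_{i\in[N]}$ is $\frac12$-Lipschitz, and $|\psi|^2=Y^t$. The unit vectors $x=\psi(w)/|\psi(w)|$ and $y=\psi(v)/|\psi(v)|$ therefore satisfy
\[
|x-y|\le\frac{2|\psi(w)-\psi(v)|}{|\psi(v)|}\le\frac{|w-v|}{\sqrt{Y^t(v)}}.
\]
Finally, $|g^t(w)-g^t(v)|_1=\sum_i|x_i^2-y_i^2|\le|x-y|\,|x+y|\le2|x-y|$.
\end{proof}

\begin{lemma}\label{exch}
Let $a$ be a random element of $\Delta$ supported on a fixed set $I$ with $|I|\ge2$. If $(a_i)_{i\in I}$ is exchangeable, then $\E\|a-u_I\|^2\le2\,\E|a|_\infty$.
\end{lemma}
\begin{proof}
The coordinates of $z=a-u_I$ in $I$ are exchangeable and sum to zero. Hence $\E[zz^\top]$ is $\E|z|^2/(|I|-1)$ times an orthogonal projection onto a subspace of $\R^I$. It follows that
\[
\E\|z\|^2=\operatorname{tr}\big(\Gamma\,\E[zz^\top]\big)\le\frac{|I|}{|I|-1}\E|z|^2 .
\]
It remains to note that $|z|^2\le|a|^2\le|a|_\infty$.
\end{proof}

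\section{Preliminary Estimates}\label{AB}

Assumption~\ref{A2} is in force in this appendix. Let $W=(W_1,\dots,W_N)$ have independent $\mathcal N(0,\sigma^2)$ coordinates, and put
\[
\sigma^2:=\frac1{2\beta\gamma},\qquad
\vartheta:=\min\Big\{1,\frac{\sqrt{2\ell}}\sigma\Big\},\qquad
\Lambda:=\frac\ell\vartheta+\frac{\vartheta\sigma^2}2,\qquad
m:=\lfloor\ell^{1/3}\rfloor .
\]
Thus $\Lambda=\ell+\sigma^2/2$ if $\sigma^2\le2\ell$, and $\Lambda=\sigma\sqrt{2\ell}$ otherwise. This is the free energy of the random energy model, and \eqref{kappa} reads $\kb=\gamma\Lambda^2$. From Assumption~\ref{A2} and $\Lambda\ge\sigma\sqrt{2\ell}$, we get
\begin{equation}\label{par}
\sigma^2\le A\ell,\qquad\beta\ge\ell/A^2,\qquad\vartheta\ge c,\qquad\ell\le\Lambda\le C\ell,\qquad e^{-\beta\kb}\le1/N .
\end{equation}
Since $\gamma\le A\ell^{-2}$, we also have
\begin{equation}\label{level}
|\gamma y^2-\kb|\le C\ell^{-1/2}\qquad\text{whenever }|y-\Lambda|\le2\sqrt\ell .
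\end{equation}
Finally, $\sqrt{2\pi}\sigma\le\ell$, so every interval $\mathcal I\subset[-y,y]$ of length $1/\ell$ satisfies
\begin{equation}\label{interval}
\PP(W_1\in\mathcal I)\ge\ell^{-2}e^{-\beta\gamma y^2}.
\end{equation}

\begin{lemma}\label{rem-a}
For $t=\Lambda-\sqrt\ell$, we have $\PP(Y^t(W)\ge\ell^4)\ge3/4$.
\end{lemma}
\begin{proof}
In both cases of the definition of $\vartheta$, we have $h:=\Lambda-\vartheta\sigma^2=\ell-\vartheta^2\sigma^2/2\ge0$. Shifting $W_1$ by $\vartheta\sigma^2$ gives
\[
\E Y^t(W)=N\,\E\Big[e^{-\vartheta W_1-\vartheta^2\sigma^2/2}\,e^{(W_1-h+\sqrt\ell)\wedge0}\Big]
=\E\min\Big\{e^{h-\vartheta W_1},\,e^{(1-\vartheta)W_1+\sqrt\ell}\Big\}.
\]
If $\sigma^2\le\ell$, then $\vartheta=1$ and $h\ge\ell/2$, so the minimum is at least $e^{\sqrt\ell}$ on $\{W_1\le0\}$. If $\ell<\sigma^2\le A\ell$, the event $\{-\sqrt\ell/2\le W_1\le-\sqrt\ell/4\}$ has probability at least $c$, and on it the minimum is at least $e^{\vartheta\sqrt\ell/4}$. In both cases $\E Y^t(W)\ge ce^{c\sqrt\ell}\ge2\ell^4$. The summands of $Y^t(W)$ are independent and lie in $[0,1]$, so its variance is at most its mean. Chebyshev's inequality concludes the proof.
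\end{proof}

The next lemma shows that, even in the frozen phase, a well diversified core occurs with probability $N^{-o(1)}$.

\begin{lemma}\label{rem-b}
Let $I\subset[N]$ with $|I|\ge N/2$, and put $Z_I=\sum_{i\in I}e^{W_i}$. The event
\[
\mathcal B_I:=\Big\{\max_{i\in I}e^{W_i}\le eZ_I/m,\quad0\le\log Z_I\le\Lambda+\sqrt\ell\Big\}
\]
has probability at least $e^{-\sqrt\ell}$.
\end{lemma}
\begin{proof}
Define $x$ by $\PP(W_1>x)=1/N$. Then $x\ge\sigma\sqrt\ell$, so $x/\sigma^2\ge A^{-1/2}$. Comparing densities gives $\PP(W_1>x+1)\le e^{-x/\sigma^2}/N$, and hence $\PP(x<W_1\le x+1)\ge c/N$.

Consider the event that exactly $m$ coordinates in $I$ lie in $(x,x+1]$ and the other coordinates in $I$ are at most $x$. Its probability is at least
\[
\binom{|I|}m\Big(\frac cN\Big)^m\Big(1-\frac1N\Big)^N\ge\frac14\Big(\frac c{2m}\Big)^m\ge e^{-C\ell^{1/3}\log\ell}.
\]
On this event, $Z_I\ge me^x\ge1$ and $\max_Ie^{W_i}\le e^{x+1}\le eZ_I/m$.

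Since $\vartheta\le1$, we have $\E Z_I^\vartheta\le Ne^{\vartheta^2\sigma^2/2}=e^{\vartheta\Lambda}$. Thus $\PP(\log Z_I>\Lambda+\sqrt\ell)\le e^{-\vartheta\sqrt\ell}$. Subtracting this from the previous bound proves the claim.
\end{proof}

\section{Estimates for the free energy}\label{AC}

Assumptions~\ref{A2} and~\ref{A3} are in force in this appendix. Let $\Sigma:=e^{-\beta J_\beta(F)}$ be the sum in \eqref{J}, and let $\Sigma_m$ be its restriction to the sets with $|S|\le m$.

\begin{lemma}\label{upper}
$\E e^{-\beta F(g(W))}\le e^{C\beta\ell^{-1/6}}\Sigma$.
\end{lemma}
\begin{proof}
If $\gamma<\ell^{-3}$, then $\kb\le C/\ell$, and \eqref{cube} gives $e^{-\beta F^*}\le e^{C\beta\ell^{-1/3}}\Sigma$, which suffices. Assume now that $\gamma\ge\ell^{-3}$. Put $t=\Lambda-\sqrt\ell$ and consider the closed set
\[
G:=\big\{v\in\R^N:\ Y^t(v)\ge\ell^4,\ \|g^t(v)-u\|\le3\ell^{-2}\big\}.
\]
Conditionally on $\{Y^t(W)\ge\ell^4\}$, the vector $g^t(W)$ is exchangeable with entries at most $\ell^{-4}$. Lemmas~\ref{exch} and~\ref{rem-a} and Markov's inequality give $\PP(W\in G)\ge\frac34\cdot\frac79>\frac12$.

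For a set of probability at least $1/2$, Gaussian concentration \cite{Led} states that $\PP(\operatorname{dist}(W,G)>r)\le e^{-r^2/(2\sigma^2)}=e^{-\beta\gamma r^2}$. We take $r=\sqrt{2K/\gamma}\le C\ell^{3/2}$. The event $\{\operatorname{dist}(W,G)>r\}$ then contributes at most $e^{-\beta(F^*+2K)}\le e^{-\beta F(u)}\le\Sigma$ to the expectation.

On the complementary event, Lemma~\ref{cap}(ii) gives $\|g^t(W)-u\|\le(3+2r)\ell^{-2}\le C\ell^{-1/2}$. By Lemma~\ref{cap}(i) and Lemma~\ref{maurey}, there is $S\subset S^t(W)$ with $|S|\le m$ and $F(g(W))\ge F_S-C\ell^{-1/6}$. Therefore
\[
\E e^{-\beta F(g(W))}\le\Sigma+e^{C\beta\ell^{-1/6}}\sum_{|S|\le m}e^{-\beta F_S}\,\PP\big(S\subset S^t(W)\big).
\]
By the Gaussian tail bound, \eqref{level} and $m\ell^{-1/2}\le\ell^{-1/6}$, each probability in the sum is at most $e^{-\beta\gamma t^2|S|}\le e^{-\beta\kb|S|+C\beta\ell^{-1/6}}$. Since $\beta\ge\ell/A^2$, the result follows.
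\end{proof}

\begin{lemma}\label{lower}
$\E e^{-\beta F(g(W))}\ge e^{-C\beta\ell^{-1/6}}\Sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{maurey}, $e^{-\beta F_S}\le e^{\beta K/\sqrt m}\sum_{S'\subset S,\,|S'|\le m}e^{-\beta F_{S'}}$ for every $S$. Multiplying by $e^{-\beta\kb|S|}$, summing over $S$ and using \eqref{par}, we get
\[
\Sigma\le e^{\beta K/\sqrt m}\big(1+e^{-\beta\kb}\big)^N\Sigma_m\le e^{C\beta\ell^{-1/6}}\Sigma_m .
\]
It is thus enough to prove the bound with $\Sigma_m$ in place of $\Sigma$.

Fix $S$ with $|S|\le m$ and put $I=[N]\setminus S$. Mix a minimizer of $F$ on $\Delta_S$ with the barycentre of $\{u\}\cup\{e_i:i\in S\}$, giving the latter the weight $(|S|+1)/\ell$. This yields
\[
b=p_0u+\sum_{i\in S}p_ie_i\in\Delta_S,\qquad p_0,p_i\ge1/\ell,\qquad F(b)\le F_S+C\ell^{-2/3}.
\]
Let $\bar a=Z_I^{-1}\sum_{i\in I}e^{W_i}e_i$, and define
\[
E_S:=\mathcal B_I\cap\Big\{\|\bar a-u_I\|\le\frac4{\sqrt m}\Big\}\cap\bigcap_{i\in S}\Big\{0\le W_i-\log\frac{Z_Ip_i}{p_0}\le\frac1\ell\Big\}.
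\]
Conditionally on $\mathcal B_I$, Lemma~\ref{exch} bounds the mean of $\|\bar a-u_I\|^2$ by $2e/m$. The second event therefore has conditional probability at least $1/2$. Given $(W_i)_{i\in I}$ for which $\mathcal B_I$ holds, the remaining events require the independent variables $W_i$, $i\in S$, to lie in intervals of length $1/\ell$ contained in $[-\Lambda-2\sqrt\ell,\Lambda+2\sqrt\ell]$. By Lemma~\ref{rem-b}, \eqref{level} and \eqref{interval},
\[
\PP(E_S)\ge\tfrac12e^{-\sqrt\ell}\,\ell^{-2m}\,e^{-\beta\kb|S|-C\beta\ell^{-1/6}}.
\]

On $E_S$, the vector $g(W)$ is proportional to $p_0\bar a+\sum_{i\in S}p_ie^{\varepsilon_i}e_i$ for some $\varepsilon_i\in[0,1/\ell]$. Since $|u_I-u|_1\le2m/N$, we obtain $\|g(W)-b\|\le C\ell^{-1/6}$, and hence $F(g(W))\le F_S+C\ell^{-1/6}$. Moreover, $g_i(W)\ge1/(2\ell)$ for all $i\in S$. At most $2\ell$ coordinates can be this large, so at most $(2\ell+1)^m$ of the events $E_S$ occur simultaneously. Consequently,
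\[
\E e^{-\beta F(g(W))}\ge(2\ell+1)^{-m}\sum_{|S|\le m}\E\big[e^{-\beta F(g(W))}\mathbf 1_{E_S}\big]
\ge\frac{e^{-\sqrt\ell}\,\ell^{-2m}}{2(2\ell+1)^m}\,e^{-C\beta\ell^{-1/6}}\Sigma_m .
\]
The fraction is at least $e^{-C\sqrt\ell}$, which is at least $e^{-C\beta\ell^{-1/2}}$ by \eqref{par}.
\end{proof}

\section{An auxiliary Gaussian market}\label{AD}

In this appendix, constants may also depend on $d$ and $\delta$. Consider an input of Gap-3SAT$(d,\delta)$ with $n$ clauses, and an integer $1\le k\le n$. Put
\[
\nu:=\frac\delta{80d},\qquad\tau:=\min\Big\{\frac1{12},\frac{\cq\sqrt\nu}8\Big\},\qquad r:=\Big\lceil\frac nk\Big\rceil,\qquad Q:=8^r,\qquad h:=\big\lceil\sqrt{6r}\,\big\rceil,
\]
so that $kr\le2n$ and $6r\le h^2\le24r$. Suppose that $N$ and $\gamma$ satisfy
\begin{equation}\label{H}
16Q\le N^{\nu/2},\qquad k(2Q+4\ell^2)\le N,\qquad\tau/8\le\ki k^{3/2}\le\tau .
\end{equation}

Split the clauses into $k$ non-empty blocks of at most $r$ clauses. A \emph{label} of block $j$ is a $\pm1$ assignment $x$ to the variables of that block which satisfies all its clauses. Each block has at most $Q$ labels. We may assume that it has at least one, since otherwise the formula is unsatisfiable.

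For each variable $v$, list the blocks containing $v$ in increasing order, and create a \emph{link} $\omega=(v,j,j')$ for every two consecutive blocks $j<j'$ of this list. Each block belongs to at most $6r$ links.

Let $\zeta_j$ and $\xi_\omega$ be independent standard normal variables indexed by blocks and links, and put $\bar\zeta=k^{-1}\sum_j\zeta_j$. Each pair $(j,x)$ of a block and one of its labels is an asset, with loss
\[
X^{(j,x)}:=\zeta_j-\bar\zeta+\frac1h\sum_{\omega=(v,j,j')}x_v\xi_\omega-\frac1h\sum_{\omega=(v,j',j)}x_v\xi_\omega .
\]
Complete the market to $N$ assets with \emph{padding assets} of constant loss $1$. By \eqref{H}, there are at least $N/2$ of these. Assumption~\ref{A1} holds with $B=2$.

For $a\in\Delta$, let $M_0$ be the total weight of the padding assets, and put $M_j=\sum_xa_{(j,x)}$ and $y_{j,v}=\sum_xa_{(j,x)}x_v$. By \eqref{gauss},
\begin{equation}\label{market}
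\rho(a)=M_0+\cq s,\qquad
s^2=\sum_{j=1}^k\Big(M_j-\frac{1-M_0}k\Big)^2+\frac1{h^2}\sum_{\omega=(v,j,j')}(y_{j,v}-y_{j',v})^2,
\end{equation}
with $s\ge0$. Finally, put $L:=\log(N/\sqrt k)\in[\ell/2,\ell]$ and $\mathcal E:=\gamma kL^2$. By \eqref{H},
\begin{equation}\label{E}
\frac{\tau}{32}\,\ki^{1/3}\le\frac\tau{32\sqrt k}\le\mathcal E\le\frac\tau{\sqrt k}.
\end{equation}

\begin{lemma}\label{complete}
If the formula is satisfiable, then $\min V\le(1+\nu/2)\mathcal E$.
\end{lemma}
\begin{proof}
A satisfying assignment selects one label in each block. The portfolio $b$ with weight $1/k$ on each of these assets has loss identically zero, so $\rho_\gamma(b)=0$. Lemma~\ref{round} with $F=\rho_\gamma$ and $\varepsilon=1/(\ell\sqrt k)$, together with \eqref{E}, gives
\[
\min V\le\frac{2K}{\ell\sqrt k}+\gamma k(L+\log\ell)^2\le\Big(1+C\frac{\log\ell}\ell\Big)\mathcal E.\qedhere
\]
\end{proof}

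Any $\theta=(\eta,w)$ is \emph{decoded} into an assignment as follows. In each block $j$, choose a label $x^j$ with the largest logit. Then give each variable the value that it has in the first block containing it.

\begin{lemma}\label{sound}
If $V(\theta)\le(1+\nu)\mathcal E$, then the decoded assignment violates fewer than $\delta n$ clauses.
\end{lemma}
\begin{proof}
Let $a=g(w)$. By \eqref{market} and \eqref{E}, we have $M_0+\cq s+\gamma|w|^2\le(1+\nu)\mathcal E\le2\tau/\sqrt k$. The three terms are non-negative, so
\begin{equation}\label{three}
M_0\le\frac{2\tau}{\sqrt k}\le\frac16,\qquad16k^2s^2\le\nu k,\qquad|w|^2\le(1+\nu)kL^2\le\frac N2 .
\end{equation}

\emph{Step 1: few assets are heavy.} By \eqref{three} and the Cauchy--Schwarz inequality, the average logit of the padding assets is at least $-1$. With $Z=\sum_ie^{w_i}$, Jensen's inequality gives $M_0Z\ge N/(2e)$. Hence $Z\ge N\sqrt k/(4e\tau)\ge N\sqrt k$. Call an asset $(j,x)$ \emph{heavy} if its weight is at least $1/(16kQ)$. Its logit is then at least $L-\log(16Q)\ge(1-\nu)L$. The number of heavy assets is therefore at most $(1+\nu)k/(1-\nu)^2\le(1+4\nu)k$.

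\emph{Step 2: most blocks contain exactly one heavy asset.} Since $(1-M_0)/k\ge3/(4k)$, each block with $M_j<1/(2k)$ contributes at least $1/(16k^2)$ to $s^2$. By \eqref{three}, there are at most $\nu k$ such blocks. The assets of a block that are not heavy have total weight at most $1/(16k)$, so every other block contains a heavy asset. By Step~1, at most $5\nu k$ of those blocks contain two or more. Call a block \emph{good} if $M_j\ge1/(2k)$ and it contains exactly one heavy asset. Then at most $6\nu k$ blocks are not good.

\emph{Step 3: most links agree.} In a good block the heavy asset is $(j,x^j)$. For each variable $v$ of that block,
\[
x^j_v\,y_{j,v}\ge M_j-\frac2{16k}\ge\frac3{8k}.
\]
A link $(v,j,j')$ between good blocks with $x^j_v\ne x^{j'}_v$ thus contributes at least $9/(16k^2h^2)$ to $s^2$. There are at most $\nu kh^2/9\le6\nu n$ such links. At most $6\nu k\cdot6r\le72\nu n$ links involve a block that is not good. Hence all but at most $78\nu n$ variables receive the same value from all the chosen labels that contain them. A clause containing only such variables is satisfied, so at most $78\nu dn<\delta n$ clauses are violated.
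\end{proof}

\section{Proofs of main results}\label{AE}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm1} and~\ref{thm5}}]
For $F=\rho_\gamma$, we have $U(w)=\min_\eta V(\eta,w)$. By Remark~\ref{rem1}, it suffices to prove Theorem~\ref{thm5}.

A set $S$ attaining $J_\infty(F)$ satisfies $\ki|S|\le F(u)-F^*\le2K$. Lemma~\ref{round} with $\varepsilon=1/\ell$ gives
\begin{equation}\label{minupper}
\min U\le F_S+\frac{2K}\ell+\ki|S|\Big(1+\frac{\log\ell}\ell\Big)^2\le J_\infty(F)+C\frac{\log\ell}\ell .
\end{equation}
If $\gamma<\ell^{-5}$, then $\ki<\ell^{-3}$, and \eqref{cube} gives $J_\infty(F)\le F^*+C/\ell\le\min U+C/\ell$.

Now let $\gamma\ge\ell^{-5}$ and $U(w)\le\min U+\epsilon$. Comparison with $U(0)$ gives $\gamma|w|^2\le2K+1$, so $|w|\le C\ell^{5/2}$. Put $t=\ell-7\log\ell$ and $S=S^t(w)$. Since $g^t(0)=u$ and $Y^t(0)=\ell^7$, Lemma~\ref{cap} provides $b\in\Delta_S$ with $|g(w)-b|_1\le C/\ell$. Moreover,
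\[
\ki|S|\le(\ell/t)^2\,\gamma|w|^2\le\gamma|w|^2+C\ell^{-1}\log\ell .
\]
Hence $F_S+\ki|S|\le U(w)+C\ell^{-1}\log\ell$. Applied to a minimizer of $U$, this proves the remaining half of the first claim. Combined with \eqref{minupper}, it proves the second.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm2} and~\ref{thm6}}]
The ratio of integrals in Theorem~\ref{thm6} equals $\E e^{-\beta F(g(W))}$, so that theorem follows from Lemmas~\ref{upper} and~\ref{lower}.

Let $W_0\sim\mathcal N(0,\sigma^2)$ be independent of $W$. Then
\[
\int e^{-\beta f(g(w))}\pi_\beta(\rd\theta)=\frac{\E e^{-\beta\varphi(W_0,g(W))-\beta f(g(W))}}{\E e^{-\beta\varphi(W_0,g(W))}}.
\]
For fixed $a$, the function $\varphi(\cdot,a)$ is $C$-Lipschitz and has a minimizer in $[-C,C]$, by Remark~\ref{rem1}. Applying \eqref{interval} to an interval containing this minimizer gives
\[
e^{-\beta\rho(a)}\ge\E e^{-\beta\varphi(W_0,a)}\ge\ell^{-2}e^{-C\beta\gamma}e^{-\beta\rho(a)-C\beta/\ell}\ge e^{-\beta\rho(a)-C\beta\ell^{-1/2}}.
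\]
Theorem~\ref{thm2} now follows from Theorem~\ref{thm6}, applied to $F=\rho+f$ and to $F=\rho$.
\end{proof}

Write $\bar\rho:=\int\rho(g(w))\,\pi_\beta(\rd\theta)$. For $z\in[0,2]$, Jensen's inequality and Theorem~\ref{thm2} with $f=(z-1)\rho$ give
\begin{equation}\label{tangent}
J_\beta(z\rho)\le J_\beta(\rho)+(z-1)\bar\rho+C\ell^{-1/6}.
\end{equation}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor1}}]
Take $z=0$ in \eqref{tangent}. By \eqref{par}, we have $J_\beta(0)\ge-1/\beta$. Also $J_\beta(\rho)\le\min_S\{\rho_S+\kb|S|\}$. The upper bound then follows from \eqref{cube}.

For the lower bound, put $k=\lceil\sqrt\ell\,\rceil$ and $\mu=\min\{1,(\cq^2\kb/2)^{1/3}\}$. Let the first $k$ losses be independent $\mathcal N(-\mu,1)$ variables, and let the others be zero. Then $\rho^*\le-\mu+\cq/\sqrt k$ and $J_\beta(\rho)\le\rho(u)\le\cq\sqrt k/N$.

If $S$ contains $j$ of the first $k$ assets, \eqref{gauss} gives $\rho_S\ge-(\mu-\cq/\sqrt j)_+-k/N$, where the first term is read as zero when $j=0$. When that term is non-zero, $\kb j>\kb\cq^2/\mu^2\ge2\mu$. In all cases, $2\rho_S+\kb|S|\ge\kb|S\setminus[k]|-2k/N$. Summing over $S$ and using \eqref{par}, we obtain
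\[
J_\beta(2\rho)\ge-\frac{2k}N-\frac{k+1}\beta\ge-C\ell^{-1/2}.
\]
Now \eqref{tangent} with $z=2$ gives $\bar\rho\ge-C\ell^{-1/6}$. Hence $\bar\rho-\rho^*\ge\mu-C\ell^{-1/6}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop1}}]
Iterating \eqref{sgld} gives $w^{(n)}=G+D$, where $G$ collects the Gaussian increments and $D$ the terms containing $R$. The coordinates of $G$ are i.i.d.\ centred normal variables with variance at most $(2\lambda/\beta)/(1-(1-2\lambda\gamma)^2)\le1/(\beta\gamma)\le1$. We have $|R(\theta,x)|\le2\sum_jg_j(w)|x^j|$, and each sample is independent of the current iterate. Therefore $\E|D|\le2\lambda K\sum_{i\ge0}(1-2\lambda\gamma)^i=K/\gamma$.

Put $t=\ell/2$. With probability at least $1-C/N$, all coordinates of $G$ are at most $\ell/4$ and at least $N/4$ of them are non-negative. On this event, $g^t(G)=g(G)$ and $Y^t(G)\ge\sqrt N/4$. Lemma~\ref{exch} then gives $\E\|g(G)-u\|\le CN^{-1/4}$. If also $|D|\le\ell/4$, which fails with probability at most $4K/(\gamma\ell)$, then $g^t(w^{(n)})=g(w^{(n)})$, and Lemma~\ref{cap}(ii) gives $|g(w^{(n)})-g(G)|_1\le\ell N^{-1/4}$. Altogether,
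\[
\E\|g(w^{(n)})-u\|\le\frac{8K}{\gamma\ell}+C\ell N^{-1/4}.
\]
Since $\rho$ is $K$-Lipschitz, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
Minimizing $\varphi(\eta,a)+\gamma\eta^2$ over $|\eta|\le C$, either with $a$ fixed or jointly over $a\in\Delta_S$, is a convex program. It can be solved to accuracy $1/N$ in polynomial time \cite{GLS}. These errors, and the rounding of the output to rational numbers, add at most $C/N$ and are suppressed below. Let $F=\rho_\gamma$. It suffices to find a suitable $w$ and then to minimize over $\eta$.

(i) If $\ki>1$, take $w=0$. Otherwise compute a minimizer $a^*$ of $F$ on $\Delta$ and put $k=\lceil\ki^{-2/3}\rceil$. Let $b$ be the empirical distribution of $k$ indices drawn from $a^*$, or $b=a^*$ if $k\ge N$. As in Lemma~\ref{maurey}, $\E F(b)\le F^*+K/\sqrt k$. Lemma~\ref{round} with $\varepsilon=1/N$ gives $\E U(w)\le F^*+K/\sqrt k+2K/N+4\ki k$. Since $F^*\le\min V$, the bound follows.

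(ii) By \eqref{cube}, a set attaining $J_\infty(F)$ has at most $2(K+1)\ki^{-2/3}$ elements. Compute $F_S$ for all sets of at most this size, choose the one with the smallest $F_S+\ki|S|$, and construct $w$ as in \eqref{minupper}. The bound follows from Theorem~\ref{thm1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm4}}]
Let $c\le\nu\tau/192$, and suppose that an algorithm has expected excess risk at most $c\ki^{1/3}$ on the market of Appendix~\ref{AD}. By \eqref{E}, this is at most $\nu\mathcal E/6$. Run the algorithm, decode its output, and accept if fewer than $\delta n$ clauses are violated.

A negative instance of Gap-3SAT$(d,\delta)$ is never accepted. For a satisfiable formula, Markov's inequality and Lemma~\ref{complete} give $V(\hat\theta)\le(1+\nu)\mathcal E$ with probability at least $2/3$. In that case the formula is accepted, by Lemma~\ref{sound}. It remains to choose parameters that satisfy \eqref{H} for large $n$. With each choice below, the market is built in time $N^{\mathcal O(1)}$ and its entries have $\mathcal O(\log N)$ bits.

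(i) Take $k=n$, so that $Q=8$. Choose $N=n^{3/(2\alpha)+o(1)}$ with $\tau/8\le N^{-\alpha}\ell^2n^{3/2}\le\tau/2$, and a rational $\gamma\in[N^{-\alpha},2N^{-\alpha}]$. Since $3/(2\alpha)>1$, condition \eqref{H} holds. A polynomial-time algorithm would thus solve an NP-hard problem with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$.

(ii) Take $k=\lfloor(\tau/\varkappa)^{2/3}\rfloor\ge1$, so that $\tau/4\le\varkappa k^{3/2}\le\tau$. Take $N=(16Q)^{\lceil2/\nu\rceil}$ and a rational $\gamma$ with $\varkappa/2\le\gamma\ell^2\le\varkappa$. Then \eqref{H} holds for large $n$. Moreover, $N\le2^{Cn/k}$ and $\varkappa^{-2/3}\le Ck$, with $C$ independent of $c$ and $\varkappa$. The total running time is therefore $\mathcal O(2^{C(c+1/k)n})$. If $c$ is small enough and $\varkappa\le c$, then $C(c+1/k)<c_0$, which contradicts Gap-ETH.

(iii) Take $k=n$, $N=n^2$ and a rational $\gamma$ satisfying \eqref{H}. For large $n$ we have $\gamma^{1/3}\le c\ki^{1/3}$ and $1/\gamma=n^{3/2+o(1)}$. The total running time is $2^{o(n)}$, which again contradicts Gap-ETH.
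\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop2}}]
By \eqref{kappa}, $\kb-\ell/\beta=\gamma(\ell-\frac1{4\beta\gamma})_+^2\to\chi$. Let $\bar\mu=N^{-1}\sum_i\mu_i$, which tends to $1/2$ almost surely. Since $\mu_i\ge0$ and $s_i\ge1$, \eqref{gauss} gives $\rho_S\ge\min\{\bar\mu,\cq/\sqrt k\}$ whenever $|S|=k\ge1$. There are at most $N^k/k!$ such sets. Conversely, for fixed $k$ and $\varepsilon>0$, the proportion of these sets with $\rho_S\le\cq/\sqrt k+\varepsilon$ stays bounded away from zero, by the law of large numbers. Since $\beta\to\infty$, it follows that, for $z\in(0,2]$,
\[
J_\beta(z\rho)\longrightarrow j(z):=\min\Big\{\frac z2,\ \inf_{k\ge1}\Big(\frac{z\cq}{\sqrt k}+\chi k\Big)\Big\}.
\]
By \eqref{tangent}, every limit point of $\bar\rho$ is a supergradient of the concave function $j$ at $z=1$.

If $\chi>\chi_c$, then $j(z)=z/2$ near $z=1$. If $\chi=0$, then $j\equiv0$. For the remaining case, note that $\cq/\sqrt k+\chi_ck\ge1/2$ for all $k$, with equality at $k=38$. When $\chi<z\chi_c$, the term with $k=38$ is therefore smaller than $z/2$ and than all the terms with $k<38$. Near $z=1$, the function $j$ is then an infimum of affine functions with slopes at most $\cq/\sqrt{38}$. This proves (i)--(iii).

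If $\gamma\ell^2\to\chi$, the same bounds on $\rho_S$ and Remark~\ref{rem1} give $J_\infty(z\rho_\gamma)\to j(z)$. A minimizer $(\eta^*,w^*)$ of $V$ satisfies
\[
\min_w\big\{z\rho_\gamma(g(w))+\gamma|w|^2\big\}\le\min V+(z-1)\rho_\gamma(g(w^*)).
\]
By Theorem~\ref{thm5}, the limit points of $\rho(g(w^*))$ are again supergradients of $j$ at $z=1$.
\end{proof}

\end{document}
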